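# Which Neural Networks Extrapolate: An All-or-Nothing Law for Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which activation functions let a wide network trained by gradient descent learn its target outside the training support. Xu et al. (2021) showed that ReLU networks become linear away from their data, and proposed that extrapolation relies on non-linearities matched to the task. We show that, in the neural tangent kernel regime, exact extrapolation is decided by one integral $I(\sigma)$ of the activation. Consider two-layer networks with any non-affine Lipschitz activation. If $I(\sigma)=\infty$, every function in the network's kernel space is learned on all of $\mathbb R^d$ from any ball. If $I(\sigma)<\infty$, no nonzero function in that space, and no nonzero analytic function, is learned from each of two disjoint balls. For the standard activations the classification holds at every depth, and it separates functions with very similar graphs. GELU and erf extrapolate, while SiLU, tanh, softplus and ReLU do not. Moreover, a GELU network of any depth extrapolates every entire function, including multiplication, from noisy samples in an arbitrarily small ball. For nonlinear polynomials, however, the training time needed is exponential in a power of the test distance.

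## 1 Introduction

A person who has learned to multiply small numbers can also multiply large ones. Neural networks are widely believed to lack this ability unless multiplication is built into them. The belief goes back to early experiments with multilayer perceptrons (MLPs) (Barnard & Wessels, 1992; Haley & Soloway, 1992).

Xu et al. (2021) gave it a theoretical basis. They proved that two-layer ReLU MLPs in the neural tangent kernel (NTK) regime approach linear functions along rays. They then argued that successful extrapolation comes from encoding the non-linearities of the task in the model. For other activations they reported experiments, which suggested that the activation should resemble the target. This leaves a basic question open: *for which activations can gradient descent recover a function where it has seen no data?*

We answer this question for exact extrapolation in the NTK regime. Let $Z$ be a standard Gaussian variable, and set

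$$
m(\tau)=\sup_{\xi\ge\tau}\big|\mathbb E[\sigma(Z)e^{-i\xi Z}]\big|,\qquad
I(\sigma)=\int_1^\infty\frac{\sqrt{\max\{1,\log (1/m(\tau))\}}}{\tau^2}\,d\tau. \tag{1}
$$

If this integral diverges, a two-layer network extrapolates everything in its kernel space. If it converges, a network of any depth can fit unrelated analytic functions on disjoint compact sets, and this flexibility prevents extrapolation.

The dividing line is not smoothness or analyticity. Both tanh and erf are analytic sigmoids, and both SiLU and GELU are analytic versions of ReLU. The members of each pair lie on opposite sides.

We then go beyond the kernel space. Like a ReLU network, a GELU network grows at most linearly at every moment of training. Its predictions nevertheless converge, at every point of $\mathbb R^d$, to any entire target on which it is trained. This carries over to one-round graph neural networks (GNNs), even when the module must learn a nonlinear function.

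To summarize, we prove a necessary and sufficient condition for two-layer networks to extrapolate (Theorem 1), classify the standard activations at every depth (Proposition 1 and Theorems 2 and 3), and exhibit one ordinary architecture that extrapolates all entire functions (Theorem 3).

### 1.1 Related work

The reproducing kernel Hilbert space (RKHS) of the NTK is best understood on the sphere. For ReLU it is a Sobolev space (Bietti & Bach, 2021; Chen & Xu, 2021). Holzmüller & Schölpple (2026) extend this to activations with one kink. Their theorem places GELU, SiLU and tanh in a single class, whose spaces lie in every Sobolev space. Murray et al. (2023) give finer spectral bounds for two-layer tanh and Gaussian networks. We work on $\mathbb R^d$ and split the smooth class by an exact criterion.

For translation-invariant kernels, it is classical that logarithmic integrals of the spectral density govern prediction from an interval (Levinson & McKean, 1964). Related results concern bump functions in the RKHS and conditional variances at unsampled points (Vazquez & Bect, 2010; Karvonen, 2021; Karvonen & Oates, 2026). Neural kernels are in general not translation-invariant, so they have no spectral density to which these results apply.

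Analytic continuation from inexact data is also well studied (Demanet & Townsend, 2019; Trefethen, 2020). Yarotsky (2013) proves that univariate Gaussian kernel interpolation of sufficiently analytic targets converges even when the nodes are not dense. Adcock et al. (2026) prove extrapolation bounds for holomorphic targets, using empirical risk minimizers over suitably constructed classes of polynomials and tanh networks. Nerem et al. (2025) and Wittig et al. (2026) obtain size extrapolation for GNNs that nearly minimize a regularized loss. We study the predictor that gradient descent produces from Gaussian weights.

Our proofs use three classical ideas. The uniqueness argument adapts Beurling's approach to quasi-analyticity through rates of approximation (see Koosis, 1988, Chapter VII). The converse combines the ridgelet reconstruction formula (Irie & Miyake, 1988; Candès, 1999; Sonoda & Murata, 2017) with the cutoff functions of Ehrenpreis (see Hörmander, 1990, §1.4).

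## 2 Preliminaries

Throughout, $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine, and $B_R$ is the closed ball of radius $R$ about the origin.

**Networks.** Consider an MLP with $L\ge1$ hidden layers and standard Gaussian weights and biases, in the NTK parameterization. A two-layer network has $L=1$. The infinite-width kernels are given by $\Sigma_0(x,y)=\Theta_0(x,y)=1+x\cdot y$ and

$$
\Sigma_{l+1}=1+\mathbb E[\sigma(u)\sigma(v)],\qquad
\Theta_{l+1}=\Sigma_{l+1}+\Theta_l\,\mathbb E[\sigma'(u)\sigma'(v)].
$$

Here $(u,v)$ are the values at $x,y$ of a centered Gaussian process with covariance $\Sigma_l$ (Jacot et al., 2018; Lee et al., 2019).

The NTK is $\Theta=\Theta_L$. It is continuous, and $\Theta(x,x)\le C(1+|x|)^2$. We write $\Theta_x=\Theta(\cdot,x)$ and let $\mathcal H$ be the RKHS of $\Theta$ on $\mathbb R^d$. Elements of $\mathcal H$ approximate every continuous function uniformly on compact sets, by Leshno et al. (1993) and Lemma 2 below.

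**Training.** A training distribution $P$ always has compact support, denoted by $D$. We draw $x_1,\dots,x_n$ independently from $P$ and observe $y_i=g(x_i)+\varepsilon_i$. The noise is i.i.d., centered and independent of the inputs. Its variance is finite and may be zero. Training in the *NTK regime* means the flow

$$
\partial_t f_{n,t}=-\frac1n\sum_{i=1}^n\big(f_{n,t}(x_i)-y_i\big)\Theta_{x_i},\qquad f_{n,0}=0. \tag{2}
$$

This is gradient flow on the squared loss at infinite width, with the initial output subtracted. To allow for noise, we stop at $t=n^{1/4}$ and call the result $f_n$.

**Definition 1** (Extrapolation). The network *extrapolates $g$ from $P$* if $\sup_{B_R}|f_n-g|\to0$ in probability for every $R$.

Let $\mathcal H_D$ be the closed span of $\{\Theta_x:x\in D\}$. Its orthogonal complement consists of the functions in $\mathcal H$ that vanish on $D$. The following fact is standard, and we prove it in Appendix B.1.

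**Lemma 1.** Suppose $g$ agrees on $D$ with some $h\in\mathcal H$. Then $f_n$ converges in $\mathcal H$, in probability, to the projection $g_D$ of $h$ onto $\mathcal H_D$. Without noise, the same holds for any stopping times $t_n\to\infty$, including $t_n=\infty$.

The case $t_n=\infty$ is the kernel interpolant studied by Xu et al. (2021).

## 3 Which Activations Extrapolate

### 3.1 An all-or-nothing law

**Theorem 1** (All or nothing). Consider a two-layer MLP in the NTK regime.

(a) If $I(\sigma)=\infty$, the network extrapolates every $g\in\mathcal H$ from every $P$ whose support has nonempty interior.

(b) Suppose $I(\sigma)<\infty$, and let $g$ be real-analytic on $\mathbb R^d$ or belong to $\mathcal H$. If the network extrapolates $g$ from each of two distributions with disjoint supports, then $g=0$.

Hence the targets in $\mathcal H$ that can be learned from every ball form either all of $\mathcal H$ or $\{0\}$. The proof is in Appendix B.2.

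**Interpretation of the criterion.** A neuron with weight $w$ converts frequency $\tau$ in the activation into frequency $N=\tau|w|$ in the input. Producing frequency $N$ therefore has two costs. The activation carries only amplitude $m(\tau)$ at frequency $\tau$, and only a fraction of about $e^{-|w|^2/2}$ of the neurons have so large a weight.

The costs balance when $|w|^2=\log(1/m(\tau))$. Call this common value $\omega(N)$. We show that $I(\sigma)$ converges exactly when $\int^\infty\omega(N)N^{-2}dN$ does. In that case high frequencies are cheap enough to modify a function in one region while leaving it unchanged in another.

### 3.2 Standard activations

Say that $\sigma$ has *Gaussian type* if it is entire and $|\sigma'(x+iy)|\le Ce^{Cy^2}$. By GELU we mean the exact function $z\Pr(Z\le z)$.

**Proposition 1.** Every activation of Gaussian type has $I(\sigma)=\infty$. The following classification holds, and the activations in its last row have Gaussian type.

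| Activation | $m(\tau)$ | $\omega(N)$ | $I(\sigma)$ |
|---|---|---|---|
| ReLU, leaky ReLU, ELU, SELU | power law | $\asymp\log N$ | finite |
| tanh, sigmoid, softplus, SiLU, Mish | $\log(1/m)\asymp\tau$ | $\asymp N^{2/3}$ | finite |
| GELU, erf, sin, cos, $e^{-z^2}$ | $O(e^{-c\tau^2})$ | $\ge cN$ | infinite |

The second row may be surprising, since every finite tanh network is analytic. But Gaussian weights are unbounded, so the poles of the neurons come arbitrarily close to $\mathbb R^d$ as the width grows.

### 3.3 When networks of any depth fail

The negative half of Theorem 1 rests on the following result, proved in Appendix B.3.

**Theorem 2** (Exact local fitting). Suppose $I(\sigma)<\infty$ and $L\ge1$. Let $D\subset\mathbb R^d$ be compact. Every function that is real-analytic in a neighborhood of $D$ agrees on $D$ with an element of $\mathcal H$.

The neighborhood need not be connected, so different parts of $D$ may carry unrelated functions.

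**Corollary 1.** Suppose $I(\sigma)<\infty$ and $L\ge1$. Let $g$ be real-analytic on $\mathbb R^d$ or belong to $\mathcal H$.

1. Let $D_1,D_2$ be disjoint training supports. If $g_{D_1}=g$ on $D_2$ and $g_{D_2}=g$ on $D_1$, then $g_{D_1}=g_{D_2}=0$.
2. If $|g(x)|/(1+|x|)$ is unbounded, then $g$ is not extrapolated from any $P$.
3. If $g\ne0$ is even or odd and $D\cap(-D)=\emptyset$, then $g$ is not extrapolated from $P$.

Part 1 holds however close the two supports are. Part 3 shows that resemblance to the target is not sufficient for exact extrapolation: no tanh network extrapolates $\tanh$ from $[1,2]$.

## 4 How GELU Networks Extrapolate

### 4.1 One architecture for all entire targets

Functions in $\mathcal H$ grow at most linearly, so Theorem 1(a) does not cover multiplication. For GELU we can remove this restriction. We call $g:\mathbb R^d\to\mathbb R$ *entire* if its Taylor series converges to it everywhere.

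**Theorem 3** (Extrapolation at any depth). Let $L\ge1$, and suppose $P$ dominates a positive multiple of Lebesgue measure on some ball. Assume one of the following:

- $\sigma$ has Gaussian type and $g\in\mathcal H$;
- $\sigma$ is GELU and $g$ is entire.

Then there are $c,C>0$, depending only on $\sigma$, $L$ and $P$, such that for every $R$,

$$
\mathbb E\sup_{B_R}|f_n-g|=O\big(n^{-\theta_R}\big),\qquad \theta_R=ce^{-CR}.
$$

The implied constant may also depend on $g$, $R$ and the noise variance.

Thus one network, with one stopping rule, extrapolates $x_1x_2$, $\cos(2\pi x_1)$ and $e^{x_1}$. By Corollary 1, replacing GELU with SiLU makes it fail on $x_1x_2$ for every training distribution.

The exponent $\theta_R$ deteriorates quickly with distance. Training time must in fact grow quickly too.

**Proposition 2** (Cost of distance). Let $\sigma$ be GELU, let $g$ be a polynomial, and suppose there is no noise. There is a constant $C$ such that, for all $n$, $t$ and $x$,

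$$
|f_{n,t}(x)|\le C\log^C(2+t)\,(1+|x|).
$$

If $\deg g\ge2$, error at most $1$ on $B_R$ therefore requires $t\ge\exp(R^c)$ for some $c>0$ and all large $R$.

### 4.2 Graph networks with nonlinear modules

Consider a one-round GNN whose output at node $u$ is

$$
\sum_{v\in\mathcal N(u)}\mathrm{MLP}(x_u,x_v,w_{uv}).
$$

Suppose the target has the same form, with an entire function $g$ in place of the MLP. The linear algorithmic alignment hypothesis of Xu et al. (2021) covers linear $g$. With GELU, linearity is unnecessary.

**Corollary 2.** Let the module be a scalar GELU MLP of any depth in the NTK regime. Train it only on the output at the center of stars with a fixed number of leaves. Suppose the joint distribution of the features satisfies the condition on $P$ in Theorem 3. Then the learned module converges to $g$ at a rate of the form in Theorem 3. Consequently, the error at $u$ divided by $\deg u$ tends to zero uniformly over all graphs with features in a fixed bounded set.

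## 5 Connections to Related Settings

**Bayesian uncertainty.** At infinite width, the Bayesian network is the Gaussian process with covariance $\Sigma_L$. Its variance at $x$, conditional on its values on $D$, is the largest $h(x)^2$ over functions $h$ in the unit ball of its RKHS that vanish on $D$. Our proof of Theorem 2 works in this RKHS. Hence the variance is positive at every $x\notin D$ when $I(\sigma)<\infty$. For two layers and $I(\sigma)=\infty$, the proof of Theorem 1(a) shows that it vanishes everywhere once $D$ has an interior point.

**Covariate shift.** Many guarantees assume that the test distribution has a density with respect to the training distribution. Theorem 3 applies to every compactly supported test distribution, with no overlap and no test samples.

**Algorithmic alignment.** Our results refine the advice to encode task-specific non-linearities. For entire targets, such encoding is not needed for the predictions to converge. Proposition 2 shows why it remains valuable: a generic network can take extremely long to become accurate far from its data.

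## 6 Conclusion

Whether a wide two-layer network extrapolates exactly is decided by the integral (1). The same division holds for the standard activations at every depth, and GELU networks extrapolate all entire functions.

These results concern Gaussian initialization in the NTK regime, with the width taken to infinity first. They do not address feature learning, and the negative results do not exclude a small nonzero error. For $L\ge2$, we prove the positive direction only for activations of Gaussian type.

## A Theoretical Background

Unnumbered constants $c,C>0$ may change from line to line. Let $\varphi$ be the standard Gaussian density, and let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. Our Fourier convention is $\hat f(\zeta)=\int f(y)e^{-i\zeta\cdot y}dy$.

**Kernel spaces.** Let $\mathcal G_l$ be the RKHS of $\Sigma_l$. We use two standard facts (Aronszajn, 1950).

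- If a kernel has feature map $\Phi$, its RKHS consists of the functions $\langle\alpha,\Phi(\cdot)\rangle$. Such a function has norm at most $\|\alpha\|$.
- If $K'-K$ is positive semidefinite, written $K'\succeq K$, then the RKHS of $K$ embeds contractively in that of $K'$.

In particular, for standard Gaussian $(w,b)\in\mathbb R^{d+1}$,

$$
\big\|x\mapsto\mathbb E[\alpha(w,b)\sigma(w\cdot x+b)]\big\|_{\mathcal G_1}\le(\mathbb E\alpha^2)^{1/2}. \tag{3}
$$

**Lemma 2.**

1. The real-analytic elements of $\mathcal H$ are dense in $\mathcal H$.
2. For each $l\ge1$ there are real-analytic functions $c_{l,k}$, $k\ge1$, with no common zero, such that multiplication by $c_{l,k}$ is a contraction from $\mathcal G_l$ to $\mathcal G_{l+1}$. For GELU, $c_{l,1}=1/2$.
3. $\mathcal G_L$ embeds contractively in $\mathcal H$.

*Proof.* Put $q_l(x)=\Sigma_l(x,x)\ge1$. For a polynomially bounded function $F$, define

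$$
c_k^F(q)=q^{-k/2}\,\mathbb E[F(\sqrt qZ)\mathrm{He}_k(Z)]
=q^{-(k+1)/2}\int F(z)\,\mathrm{He}_k(z/\sqrt q)\,\varphi(z/\sqrt q)\,dz.
$$

The last expression is holomorphic for $\operatorname{Re}q>0$. Taking $F=\sigma^2$ and $k=0$ shows inductively that $q_l$ is real-analytic. For $F\in\{\sigma,\sigma'\}$, Mehler's formula gives

$$
\mathbb E[F(u)F(v)]=\sum_{k\ge0}c_k^F(q_l(x))\,c_k^F(q_l(y))\,\Sigma_l(x,y)^k.
$$

By induction, $\Theta(x,y)=\sum_j\phi_j(x)\phi_j(y)$ for countably many real-analytic functions $\phi_j$. They form a feature map into $\ell^2$, so their span is dense in $\mathcal H$. This proves part 1.

Set $c_{l,k}=c_k^\sigma\circ q_l$. These functions have no common zero over $k\ge1$, since $\sigma$ is not constant. Since $\Sigma_l\succeq1$, the Schur product theorem gives $\Sigma_l^k\succeq\Sigma_l$ for $k\ge1$. Hence $\Sigma_{l+1}\succeq c_{l,k}(x)c_{l,k}(y)\Sigma_l$. For GELU, the identity $\sigma(z)-\sigma(-z)=z$ gives $c_{l,1}=1/2$. Part 3 follows from $\Theta\succeq\Sigma_L$. ∎

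**The frequency scale.** Let $\mu(\xi)=\mathbb E[\sigma(Z)e^{-i\xi Z}]$, the Fourier transform of $\sigma\varphi$. Both $\sigma\varphi$ and its derivative lie in $L^1\cap L^2$. Therefore

$$
|\mu(\xi)|\le C/|\xi|,\qquad \mu\in L^1,\qquad \int_{|\xi|>T}|\mu|\le CT^{-1/2}. \tag{4}
$$

Also, $|\mu|$ is even, and $\mu$ is entire and not identically zero. So $m$ is positive, continuous and nonincreasing, it tends to zero, and the supremum in (1) is attained.

Let $a(\tau)=\max\{1,\log(1/m(\tau))\}^{1/2}$. For $N\ge a(1)$, define $\tau_N$ and $\omega(N)$ by

$$
\tau_N\,a(\tau_N)=N,\qquad \omega(N)=a(\tau_N)^2.
$$

**Lemma 3.** The function $\omega$ is continuous, nondecreasing and unbounded, and $\omega(\lambda N)\le\lambda^2\omega(N)$ for $\lambda\ge1$. For large $N$,

$$
m(\tau_N)=e^{-\omega(N)},\qquad \tau_N\le Ce^{\omega(N)},\qquad N\le e^{2\omega(N)}.
$$

Moreover, $I(\sigma)<\infty$ if and only if $\int^\infty\omega(N)N^{-2}dN<\infty$. In that case $\omega(N)=o(N)$.

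*Proof.* The first assertions follow because $\tau_N$ is continuous and increasing, with $\omega(N)=N^2/\tau_N^2$. The displayed bounds follow from (4) and $N=\tau_N\sqrt{\omega(N)}$. Substituting $N=\tau a(\tau)$ gives

$$
\int_{a(1)}^\infty\frac{\omega(N)}{N^2}\,dN
=I(\sigma)+\int_1^\infty\frac{da(\tau)}{\tau}
=I(\sigma)+\int_1^\infty\frac{a(\tau)-a(1)}{\tau^2}\,d\tau.
$$

This lies between $I(\sigma)$ and $2I(\sigma)$. Finally, $\omega(N)/N\le\int_N^\infty\omega(s)s^{-2}ds$. ∎

**Propagation of smallness.** We use the following form of the two-constants theorem (Ransford, 1995, §4.3).

**Lemma 4.** For every $\theta\in(0,1)$ there is $\eta\in(0,1)$ with the following property. Let $s\in\mathbb R$, and let $f$ be holomorphic near the disc $|z-s|\le\delta$, with $|f|\le M$ on the disc. If $|f|\le\epsilon$ on $[s-\delta,s]$, then $|f|\le\epsilon^\theta M^{1-\theta}$ on $[s,s+\eta\delta]$.

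Indeed, in the unit disc slit along $[-1,0]$, the harmonic measure of the slit tends to $1$ at its tip. It is therefore at least $\theta$ on some interval $(0,\eta]$.

## B Proofs

### B.1 Proof of Lemma 1

Let $T_n=\frac1n\sum_i\Theta_{x_i}\otimes\Theta_{x_i}$ and $T=\mathbb ET_n$. These are positive operators on $\mathcal H$, and $\langle v,Tv\rangle=\|v\|_{L^2(P)}^2$. Computing the variance in Hilbert–Schmidt norm gives $\mathbb E\|T_n-T\|\le Cn^{-1/2}$.

For any $h\in\mathcal H$, the solution of (2) is

$$
f_{n,t}=h-e^{-tT_n}h+\rho,\qquad
\rho=\int_0^te^{-sT_n}ds\;\frac1n\sum_i(y_i-h(x_i))\Theta_{x_i}. \tag{5}
$$

Since the noise is centered and independent,

$$
\mathbb E\|\rho\|_{\mathcal H}\le Ct\Big(\sup_D|g-h|+n^{-1/2}\Big). \tag{6}
$$

Without noise, we have the deterministic bound $\|\rho\|_{\mathcal H}\le Ct\sup_D|g-h|$.

Now take $h=g_D$, which equals $g$ on $D$. Then $\rho\to0$ in probability at $t=n^{1/4}$, and $\rho=0$ without noise. For fixed $s\le t$,

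$$
\|e^{-tT_n}h\|\le\|e^{-sT_n}h\|\le\|e^{-sT}h\|+s\|T_n-T\|\,\|h\|.
$$

Let $n\to\infty$ and then $s\to\infty$. The right side tends to zero because $h\in\mathcal H_D=(\ker T)^\perp$. ∎

### B.2 Proof of Theorem 1

Part (b) follows from Corollary 1(1), proved below, because its hypothesis gives $g=g_{D_1}=g_{D_2}$.

For part (a), we show that if $h\in\mathcal H$ vanishes near a point $x_0$, then $h=0$. This gives $\mathcal H_D=\mathcal H$, and Lemma 1 completes the proof.

**Setup.** Fix a unit vector $v$ and a length $\ell\ge1$. Put $p=w\cdot v$ and $q=w\cdot x_0+b$. The feature map of $\Theta_1$ gives

$$
h(x_0+sv)=\kappa+\mathbb E\big[\alpha\,\sigma(ps+q)+(\beta_0+\beta_1s)\,\sigma'(ps+q)\big], \tag{7}
$$

where $\kappa$ is a constant and $\alpha,\beta_0,\beta_1$ are square-integrable functions of $(w,b)$. The primitive $u(s)=\int_0^sh(x_0+rv)\,dr$ vanishes on $[-s_0,s_0]$ for some $s_0\in(0,1]$. It suffices to prove that $u=0$ on $[0,\ell]$.

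**Entire approximants.** Fix a large $N$, and write $\tau=\tau_N$ and $\omega=\omega(N)$. Define

$$
F(z)=\frac{e^{z^2/2}}{\sqrt{2\pi}}\int_{-\tau}^{\tau}\mu(\xi)e^{i\xi z}d\xi.
$$

For real $z$, the same integral over all of $\mathbb R$ gives $\sigma(z)$. By (4) with $T=e^{2\omega/3}$,

$$
\int_{|\xi|>\tau}|\mu|\le2Te^{-\omega}+CT^{-1/2}\le Ce^{-\omega/3}.
$$

Hence $|\sigma(z)-F(z)|\le Ce^{-\omega/4}$ for real $z$ with $|z|\le\sqrt{\omega/6}$.

Consider the event

$$
E=\big\{(\ell+1)|p|+|q|\le\sqrt{\omega/6},\quad |p|\ge e^{-\omega/8}\big\}.
$$

Its complement has probability at most $Ce^{-c\omega}$. In (7), replace $\sigma,\sigma'$ by $F,F'$ and restrict the expectation to $E$. Let $u_N$ be the primitive of the resulting entire function, with $u_N(0)=0$.

We bound $u-u_N$ on $[-\ell-1,\ell+1]$. By Hölder's inequality, the complement of $E$ contributes at most $C\Pr(E^c)^{1/4}$. On $E$, we integrate the term containing $\sigma'-F'$ by parts. This leaves only values of $\sigma-F$ and a factor $1/|p|\le e^{\omega/8}$. So $E$ contributes at most $Ce^{-\omega/8}$.

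For complex $z$, we have

$$
|F(z)|+|F'(z)|\le C(1+|z|+\tau)e^{|z|^2/2+\tau|\operatorname{Im}z|}.
$$

On $E$, for complex $|s|\le\ell+1$, the point $z=ps+q$ satisfies $|z|^2\le\omega/6$ and $\tau|\operatorname{Im}z|\le N|\operatorname{Im}s|$. Also $\tau\le Ce^\omega$. Thus, for some $c_0>0$ and all large $N$,

$$
|u-u_N|\le e^{-c_0\omega}\ \text{ on }[-\ell-1,\ell+1],\qquad
|u_N(s)|\le e^{2\omega+N|\operatorname{Im}s|}\ \text{ for }|s|\le\ell+1. \tag{8}
$$

**Exchanging accuracy for distance.** For large $j$, choose $N_j$ with $\omega_j:=\omega(N_j)=4^j$, and put $\delta_j=\min\{s_0,\omega_j/N_j\}$. We have

$$
\int_{N_j}^{N_{j+1}}\omega(N)N^{-2}dN\le4\omega_j/N_j,
$$

so Lemma 3 gives $\sum_j\delta_j=\infty$.

Choose $\theta<1$ with $3(1-\theta)-c_0\theta\le-c_0/2$, and take $\eta$ from Lemma 4. Suppose $|u|\le e^{-c_0\omega_j}$ on $[-s_0,s]$, where $0\le s\le\ell$. By (8), $|u_{N_j}|\le2e^{-c_0\omega_j}$ on $[s-\delta_j,s]$, and $|u_{N_j}|\le e^{3\omega_j}$ on the disc of radius $\delta_j$ about $s$. For large $j$, Lemma 4 and (8) give

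$$
|u|\le2e^{-c_0\omega_j/2}+e^{-c_0\omega_j}\le e^{-c_0\omega_{j-1}}
\quad\text{on }[-s_0,s+\eta\delta_j].
$$

Fix a large $j_0$, and choose $J$ with $\eta\sum_{j_0<j\le J}\delta_j\ge\ell$. The hypothesis of the last step holds for $j=J$ and $s=0$. Apply the step for $j=J,J-1,\dots$ until the interval covers $[0,\ell]$. We obtain $|u|\le e^{-c_0\omega_{j_0}}$ on $[0,\ell]$. Since $j_0$ is arbitrary, $u=0$ there. ∎

### B.3 Proof of Theorem 2

**Overview.** We first construct an operator that reproduces frequencies up to $N$ with error about $e^{-N}$, at a cost of only $e^{C\omega(N)}$ in norm. We then apply it repeatedly to the remaining error. Each step gives up a boundary layer of width $O(\omega(N)/N)$. These widths are summable when $I(\sigma)<\infty$.

**Lemma 5.** Suppose $I(\sigma)<\infty$ and fix $R\ge1$. There is $C_0$ such that the following holds for all large $N$, with $\omega=\omega(N)$. For every continuous $f$ supported in $B_R$ there is a smooth $S_Nf\in\mathcal G_1$ such that, for all $x\in B_R$, $k\ge0$ and $1\le i\le d$,

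$$
\|S_Nf\|_{\mathcal G_1}\le e^{C_0\omega}\|f\|_\infty, \tag{9}
$$

$$
|\partial_i^kS_Nf(x)|\le e^{C_0\omega}\big(e^2\max\{N,k\}\big)^k\|f\|_\infty, \tag{10}
$$

$$
|S_Nf(x)-f(x)|\le e^{C_0\omega}\Big(e^{-N}\|f\|_\infty+\int_{|\zeta|>N}|\hat f|\Big). \tag{11}
$$

*Proof.* Choose $\tau\ge\tau_N$ with $|\mu(\tau)|=e^{-\omega}$, and put $W=2N/\tau$. By (4) and Lemma 3, for large $N$,

$$
\tau\le Ce^\omega,\qquad W\le2\sqrt\omega,\qquad 2RW\le N/2,\qquad \tau^2\ge N^2/\omega\ge8N.
$$

Fixed powers of $\tau$ and $N$ can therefore be absorbed into $e^{C\omega}$. Define

$$
\psi(b)=i^d\frac{d^d}{db^d}\big[\varphi(b)e^{-i\tau b}\big],\qquad
\Psi(z)=\int\sigma(s)\psi(s-z)\,ds.
$$

Direct calculation gives $\int e^{i\xi b}\psi(b)\,db=\xi^de^{-(\xi-\tau)^2/2}$. For complex $b$, it also gives

$$
|\psi(b)|\le C\tau^d\exp\big(-\tfrac13(\operatorname{Re}b)^2+(\operatorname{Im}b)^2+\tau|\operatorname{Im}b|\big). \tag{12}
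$$

Let $S_Nf$ be the real part of

$$
Sf(x)=\frac1{(2\pi)^d\mu(\tau)}\int_{|w|\le W}\int f(y)\,\Psi\big(w\cdot(x-y)\big)\,dy\,dw.
$$

*Norm.* We can write $Sf(x)=\iint A(w,b)\,\sigma(w\cdot x+b)\,dw\,db$, where

$$
A(w,b)=\frac{\mathbf 1_{|w|\le W}}{(2\pi)^d\mu(\tau)}\int f(y)\,\psi(b+w\cdot y)\,dy.
$$

By (12), $\int|\psi(b+p)|^2e^{b^2/2}db\le C\tau^{2d}e^{Cp^2}$ for real $p$. Here $|w\cdot y|\le2R\sqrt\omega$. Hence

$$
\iint|A|^2e^{(|w|^2+b^2)/2}\,dw\,db\le e^{C\omega}\|f\|_\infty^2.
$$

Dividing $A$ by the Gaussian density and applying (3) proves (9).

*Derivatives.* By (12), $\Psi$ is entire, with

$$
|\Psi(z)|\le C\tau^d(1+|z|)e^{(\operatorname{Im}z)^2+\tau|\operatorname{Im}z|}.
$$

So $Sf$ is entire. Since $\tau W=2N$, it is bounded by $e^{C\omega+2Nr}\|f\|_\infty$ within complex distance $r\le1$ of $B_R$. Cauchy's estimate with $r=k/\max\{N,k\}$ proves (10).

*Approximation.* We may assume $\hat f\in L^1$. Multiply $\sigma(z)$ by $\chi(z/N)$, where $\chi$ is a fixed smooth compactly supported function equal to $1$ on $[-1,1]$. The product has Sobolev $H^1$ norm at most $CN^2$. It therefore equals $\int e^{i\xi z}\nu(\xi)\,d\xi$ for some $\nu$ with $\|\nu\|_1\le CN^2$.

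Put $\nu_\tau(\xi)=e^{-(\xi-\tau)^2/2}\nu(\xi)$. The Gaussian tails of $\psi$ and $\varphi$ give, for real $|z|\le N/2$,

$$
\Psi(z)=\int\xi^de^{i\xi z}\nu_\tau(\xi)\,d\xi+O(\tau^de^{-N}),\qquad
\mu(\tau)=\int\nu_\tau(\xi)\,d\xi+O(e^{-N}).
$$

For $x,y\in B_R$ and $|w|\le W$, we have $|w\cdot(x-y)|\le N/2$. Hence

$$
(2\pi)^d\mu(\tau)\big(Sf(x)-f(x)\big)
=\int\big[J(\xi)-(2\pi)^df(x)\big]\nu_\tau(\xi)\,d\xi+O\big(e^{C\omega-N}\|f\|_\infty\big),
$$

where

$$
J(\xi)=\xi^d\int_{|w|\le W}\hat f(\xi w)e^{i\xi w\cdot x}dw
=(\operatorname{sgn}\xi)^d\int_{|\zeta|\le|\xi|W}\hat f(\zeta)e^{i\zeta\cdot x}d\zeta.
$$

If $\xi\ge\tau/2$, then $\xi W\ge N$, so Fourier inversion bounds the bracket by $\int_{|\zeta|>N}|\hat f|$. If $\xi<\tau/2$, then $|\nu_\tau|\le e^{-\tau^2/8}|\nu|\le e^{-N}|\nu|$. In this range the bracket is at most

$$
2\|\hat f\|_1\le CN^d\|f\|_\infty+2\int_{|\zeta|>N}|\hat f|.
$$

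Adding the two contributions and dividing by $\mu(\tau)$ proves (11). ∎

**Setup of the iteration.** We first prove Theorem 2 with $\mathcal G_1$ in place of $\mathcal H$. Write $D^r=\{x:\operatorname{dist}(x,D)\le r\}$. Choose $r_0\in(0,1]$ such that $g$ is real-analytic near $D^{r_0}$, and choose $R\ge1$ with $D^{r_0}\subset B_R$. After rescaling $g$, we have $|g|\le1$ and $|\partial_i^kg|\le C_g^{k+1}k!$ on $D^{r_0}$.

We will choose constants $\Lambda\ge2$, $M>d$ and $N_0$, in this order. Set

$$
N_j=\Lambda^jN_0,\quad \omega_j=\omega(N_j),\quad n_j=\lceil M\omega_j\rceil,\quad
\delta_j=n_j/N_j,\quad r_{j+1}=r_j-\delta_j.
$$

Since $\omega$ is nondecreasing,

$$
\sum_j\delta_j\le4M\int_{N_0}^\infty\omega(N)N^{-2}dN.
$$

Whatever $\Lambda$ and $M$ are, this is at most $r_0$ when $N_0$ is large. Then $r_j\ge0$ and $n_j\le N_j$ for all $j$.

Rescale a fixed smooth probability density so that it is supported in $B_{1/(2N_j)}$. Let $\chi_j$ be the convolution of the indicator of $D^{r_j-\delta_j/2}$ with $n_j$ copies of this density. Then $0\le\chi_j\le1$, $\chi_j=1$ on $D^{r_{j+1}}$, and $\chi_j$ is supported in $D^{r_j}$. Placing each derivative on a different copy gives $|\partial_i^k\chi_j|\le(CN_j)^k$ for $k\le n_j$.

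Starting from $g_0=g$, define

$$
\tilde g_j=\chi_jg_j,\qquad g_{j+1}=g_j-S_{N_{j+1}}\tilde g_j.
$$

We claim that

$$
|g_j|\le2^{-j}e^{-C_0\omega_{j+1}}\quad\text{on }D^{r_j},\qquad j\ge1. \tag{13}
$$

**Inductive step.** Assume (13) up to index $j$; nothing is assumed if $j=0$. Then $\tilde g_0,\dots,\tilde g_j$ are bounded by $1$. Apply (10) to the $j$ terms subtracted from $g$ so far. For $k\le n_j\le N_j$, this gives

$$
|\partial_i^kg_j|\le(C_g+j)\,e^{C_0\omega_j}\big((C_g+e^2)N_j\big)^k\quad\text{on }D^{r_0}.
$$

By the Leibniz rule,

$$
|\partial_i^{n_j}\tilde g_j|\le(C_g+j)\,e^{C_0\omega_j}(C_1N_j)^{n_j},
$$

where $C_1\ge1$ depends only on $C_g$ and $d$.

Choose $\Lambda=e\sqrt d\,C_1$. Integrating by parts in the largest coordinate of $\zeta$ gives

$$
|\widehat{\tilde g_j}(\zeta)|\le C(C_g+j)\,e^{C_0\omega_j-n_j}\,(N_{j+1}/|\zeta|)^{n_j}.
$$

Since $n_j>d$, the last factor has integral at most $CN_{j+1}^d$ over $|\zeta|>N_{j+1}$.

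On $D^{r_{j+1}}$ we have $g_j=\tilde g_j$, so (11) bounds $g_{j+1}$ there. Using $2^{j+1}\le N_j\le e^{2\omega_j}$, $\omega_{j+1}\le\Lambda^2\omega_j$ and $N_{j+1}\ge n_j$, we obtain

$$
|g_{j+1}|\le e^{C_2\omega_j-n_j}\quad\text{on }D^{r_{j+1}}.
$$

The constant $C_2$ does not depend on $M$, $N_0$ or $j$. Choose $M=C_2+C_0\Lambda^4+d+2$. Since $\omega_{j+2}\le\Lambda^4\omega_j$, we get (13) at index $j+1$.

By (9) and (13), $\|S_{N_{j+1}}\tilde g_j\|_{\mathcal G_1}\le2^{-j}$ for $j\ge1$. Hence $h=\sum_{j\ge0}S_{N_{j+1}}\tilde g_j$ converges in $\mathcal G_1$. Since $g_j\to0$ on $D$, we have $h=g$ on $D$.

**Arbitrary depth.** Suppose the conclusion holds for $\mathcal G_l$. By Lemma 2 and compactness, some finite sum $Q=\sum_kc_{l,k}^2$ is positive near $D$. Each $c_{l,k}g/Q$ then agrees on $D$ with some $h_k\in\mathcal G_l$. The function $\sum_kc_{l,k}h_k$ lies in $\mathcal G_{l+1}$ and equals $g$ on $D$. Finally, $\mathcal G_L\subset\mathcal H$. ∎

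### B.4 Proof of Corollary 1

By Theorem 2 and Lemma 1, the limit $g_D\in\mathcal H_D$ exists for every training support $D$.

For part 1, the difference $g_{D_1}-g_{D_2}$ vanishes on $D_1\cup D_2$. It is therefore orthogonal to both $\mathcal H_{D_1}$ and $\mathcal H_{D_2}$, and hence to itself. So the two limits equal a single function $f\in\mathcal H_{D_1}\cap\mathcal H_{D_2}$.

Let $\phi\in\mathcal H$ be real-analytic. Theorem 2 gives $h\in\mathcal H$ with $h=\phi$ on $D_1$ and $h=0$ on $D_2$. Then

$$
\langle f,\phi\rangle=\langle f,\phi-h\rangle+\langle f,h\rangle=0.
$$

Such functions $\phi$ are dense by Lemma 2, so $f=0$.

Part 2 follows from $|g_D(x)|\le\|g_D\|_{\mathcal H}\,\Theta(x,x)^{1/2}\le C(1+|x|)$.

For part 3, note that $\Theta(-x,-y)=\Theta(x,y)$. If $g$ is even or odd and $g_D=g$, it follows that $g_{-D}=g$. Part 1 then gives $g=0$. ∎

### B.5 Proof of Proposition 1

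For the first row, $\sigma\varphi$ is smooth on each side of $0$ and has rapidly decaying derivatives. Let $k$ be the lowest order at which a derivative jumps. Integration by parts gives $|\mu(\tau)|\sim c\tau^{-k-1}$.

The functions tanh, sigmoid, SiLU and Mish are meromorphic, and they grow at most linearly in horizontal strips away from their poles. Each has a unique pole nearest to the real axis in the lower half-plane, and this pole is simple. It lies at $-i\pi/2$ for tanh, at $-i\pi$ for sigmoid and SiLU, and at $\frac12\log2-\frac{3\pi i}4$ for Mish. Shifting the contour just past it gives $|\mu(\tau)|\sim ce^{-\beta\tau}$, where $\beta$ is its distance from the real axis.

For softplus, let $\mu_1$ be the corresponding transform of its derivative, the sigmoid. The residue calculation gives $\mu_1(\tau)\sim\kappa e^{-\pi\tau}$ with $\kappa\ne0$. Gaussian integration by parts gives $(e^{\tau^2/2}\mu)'=-ie^{\tau^2/2}\mu_1$. Hence $|\mu(\tau)|\sim|\kappa|e^{-\pi\tau}/\tau$.

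In all these cases $a(\tau)=O(\sqrt\tau)$, so $I(\sigma)<\infty$.

If $\sigma$ has Gaussian type, shifting the contour to $\operatorname{Im}z=-y$ gives $|\mu(\tau)|\le Ce^{Cy^2-\tau y}$. Optimizing over $y$ gives $a(\tau)\ge c\tau$, so $I(\sigma)=\infty$. The functions in the last row have Gaussian type by inspection. For GELU and erf, integrate $|\varphi(x+iy)|=\varphi(x)e^{y^2/2}$ along a vertical segment. The entries for $\omega$ follow from its definition. ∎

### B.6 Proof of Theorem 3

We need three lemmas.

**Lemma 6.** If $\sigma$ has Gaussian type, there is $r\in(0,1]$ such that every $h\in\mathcal H$ extends holomorphically to a neighborhood of $\{|\operatorname{Im}z|\le r\}\subset\mathbb C^d$. On this set, $|h(z)|\le C(1+|z|)\|h\|_{\mathcal H}$.

*Proof.* We construct real feature maps $\Phi_l$ of $\Sigma_l$ and $\Xi_l$ of $\Theta_l$ that extend holomorphically to a tube around $\mathbb R^d$, with

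$$
\|\Phi_l(z)-\Phi_l(\operatorname{Re}z)\|\le C|\operatorname{Im}z|,\qquad \|\Xi_l(z)\|\le C(1+|z|).
$$

Start with $\Phi_0=\Xi_0=(1,z)$. Given $\Phi_l$ with values in $\ell^2$, put $X(z)=\sum_jZ_j\Phi_{l,j}(z)$, where the $Z_j$ are independent standard Gaussians.

The variable $\Delta=X(z)-X(\operatorname{Re}z)$ has Gaussian real and imaginary parts, and $\mathbb E|\Delta|^2\le C|\operatorname{Im}z|^2$. Since $\sigma$ has Gaussian type,

$$
|\sigma'(X(z))|\le Ce^{C|\Delta|^2},\qquad
|\sigma(X(z))-\sigma(X(\operatorname{Re}z))|\le C|\Delta|e^{C|\Delta|^2}.
$$

On a sufficiently thin tube, the right sides have $L^4$ norms at most $C$ and $C|\operatorname{Im}z|$.

The maps $z\mapsto\sigma(X(z))$ and $z\mapsto\sigma'(X(z))$ are holomorphic with values in $L^2$. To see this, truncate the sum defining $X$. The truncated maps are holomorphic for each sample and obey the same $L^4$ bounds. Their pairings with any element of $L^2$ are therefore holomorphic by Morera's theorem. These pairings are locally bounded and converge pointwise, so their limits are holomorphic. Weak holomorphy implies holomorphy.

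Now set

$$
\Phi_{l+1}=(1,\sigma(X)),\qquad \Xi_{l+1}=\Phi_{l+1}\oplus\big(\sigma'(X)\otimes\Xi_l\big).
$$

Every $h\in\mathcal H$ is a linear functional of $\Xi_L$ with norm $\|h\|_{\mathcal H}$, which proves the lemma. ∎

Write $U_R=\{z:|\operatorname{Re}z|\le R+1,\ |\operatorname{Im}z|\le r\}$.

**Lemma 7.** Fix a ball $B\subset\mathbb R^d$. For each $R$ with $B\subset B_R$ there is $\gamma_R\in[ce^{-CR},1]$ with the following property. If $f$ is holomorphic near $U_R$ and $|f|\le M$ on $U_R$, then

$$
\sup_{B_R}|f|\le C\,\|f\|_{L^2(B)}^{\gamma_R}M^{1-\gamma_R}.
$$

The constants depend only on $B$ and $r$.

*Proof.* Take $M=1$, and let $\epsilon=\sup_B|f|$. By Cauchy's estimate, $f$ is $C$-Lipschitz on $B$. So $|f|\ge\epsilon/2$ on a subset of $B$ of measure at least $c\epsilon^d$. This gives $\epsilon\le C\|f\|_{L^2(B)}^{2/(d+2)}$.

Restrict $f$ to the complex line through the center of $B$ and a point of $B_R$. Apply Lemma 4 with $\theta=1/2$ and a fixed $\delta$ smaller than $r$ and the radius of $B$. Each application advances a fixed distance and replaces the bound by its square root. At most $C(R+1)$ applications are needed. ∎

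**Lemma 8.** Let $\sigma$ be GELU and let $g$ be entire. There are $h_k\in\mathcal H$ such that $\|h_k\|_{\mathcal H}\le e^{o(k)}$ and, for every $R$,

$$
\sup_{B_R}|g-h_k|\le C_Re^{-c_Rk}\quad\text{with }c_R>0.
$$

If $g$ is a polynomial, then $\|h_k\|_{\mathcal H}\le Ck^C$.

*Proof.* Let $G(z)=\mathbb E\,\sigma(z+b)$ for standard Gaussian $b$, and put

$$
V(z)=G''(z)+G'''(z)=\mathbb E\big[(b^2-1+b^3-3b)\,\sigma(z+b)\big].
$$

For GELU, $\sigma''=\varphi-\varphi''$. So $G''$ is even and has Fourier transform $(1+\xi^2)e^{-\xi^2}$. All derivatives of $V$ are therefore bounded, and with $j'=\lceil j/2\rceil$,

$$
|V^{(j)}(0)|\ge\frac{\Gamma(j'+\frac12)}{2\pi}\ge\frac{\sqrt{j!}}{8\cdot2^j}.
$$

Write $g=\sum_\alpha g_\alpha x^\alpha$. Define a linear functional on polynomials by $\lambda(w^\alpha)=\alpha!\,g_\alpha/V^{(|\alpha|)}(0)$. Using multivariate Hermite polynomials, set

$$
A_k(w)=\sum_{|\beta|\le k}\lambda(\mathrm{He}_\beta)\,\mathrm{He}_\beta(w),\qquad
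h_k(x)=\mathbb E[A_k(w)V(w\cdot x)].
$$

Then $\mathbb E[A_k(w)w^\alpha]=\lambda(w^\alpha)$ for $|\alpha|\le k$. Hence $h_k$ and $g$ have the same Taylor polynomial of degree $k$ at $0$.

By (3) and Lemma 2, $\|h_k\|_{\mathcal H}\le C2^L(\mathbb EA_k^2)^{1/2}$. We have $\mathrm{He}_j'=\sqrt j\,\mathrm{He}_{j-1}$ and $|\mathrm{He}_j(0)|\le1$. So for $|\beta|\le k$, the coefficient of $w^\alpha$ in $\mathrm{He}_\beta$ has absolute value at most $k^{|\alpha|/2}/\alpha!$. It follows that

$$
\|h_k\|_{\mathcal H}\le C(k+1)^{d/2}\sum_{j\ge0}\frac{(2\sqrt k)^j}{\sqrt{j!}}\sum_{|\alpha|=j}|g_\alpha|.
$$

If $g$ is a polynomial, this is at most $Ck^C$. If $g$ is entire, then $\sum_{|\alpha|=j}|g_\alpha|\le C_\epsilon\epsilon^j$ for every $\epsilon>0$. By Cauchy–Schwarz,

$$
\sum_j\frac{(2\epsilon\sqrt k)^j}{\sqrt{j!}}\le\sqrt2\,e^{4\epsilon^2k}.
$$

Hence $\|h_k\|_{\mathcal H}\le e^{o(k)}$.

By Lemma 6, $|g-h_k|\le e^{o(k)}$ on $U_R$. This function vanishes to order $k$ at $0$, so the Schwarz lemma on complex lines bounds it by $2^{-k}e^{o(k)}$ on $B_{r/2}$. Lemma 7 with $B=B_{r/2}$ then gives an exponentially small bound on $B_R$. ∎

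**Proof of the theorem.** Let $B$ be a ball on which $P$ dominates a multiple of Lebesgue measure. We may assume $D\subset B_R$. Take $t=n^{1/4}$, let $h\in\mathcal H$ be deterministic, and put $v=e^{-tT_n}h$.

Since $se^{-2ts}\le1/t$ for $s\ge0$,

$$
\mathbb E\|v\|_{L^2(P)}^2\le\big(t^{-1}+\mathbb E\|T-T_n\|\big)\|h\|_{\mathcal H}^2\le Cn^{-1/4}\|h\|_{\mathcal H}^2.
$$

Also $\|v\|_{\mathcal H}\le\|h\|_{\mathcal H}$. Lemmas 6 and 7 and Jensen's inequality give

$$
\mathbb E\sup_{B_R}|v|\le C_R\,n^{-\gamma_R/8}\|h\|_{\mathcal H}.
$$

Combining this with (5) and (6) yields

$$
\mathbb E\sup_{B_R}|f_n-g|\le C_R\Big(n^{-\gamma_R/8}\|h\|_{\mathcal H}+n^{1/4}\sup_{B_R}|g-h|+n^{-1/4}\Big).
$$

If $g\in\mathcal H$, take $h=g$. If $\sigma$ is GELU and $g$ is entire, take $h=h_k$ from Lemma 8 with $k=\lceil(\log n)/c_R\rceil$. Then $\|h\|_{\mathcal H}\le n^{o(1)}$ and $\sup_{B_R}|g-h|=O(1/n)$. In both cases the error is $O(n^{-\gamma_R/9})$. ∎

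### B.7 Proof of Proposition 2

Apply (5) with $h=h_k$ from Lemma 8. Since $\|\mathrm{Id}-e^{-tT_n}\|\le1$ and there is no noise,

$$
\|f_{n,t}\|_{\mathcal H}\le Ck^C+Cte^{-ck}.
$$

Take $k=\lceil c^{-1}\log(2+t)\rceil$, and use $\Theta(x,x)^{1/2}\le C(1+|x|)$. This proves the first claim.

If $\deg g\ge2$, then $\sup_{B_R}|g|\ge cR^2$ for large $R$. Error at most $1$ on $B_R$ thus forces $\log^C(2+t)\ge cR$. ∎

### B.8 Proof of Corollary 2

Let the stars have $k$ leaves and joint feature vector $X$. For a function $h$, write

$$
(\mathcal Ah)(X)=\sum_vh(x_u,x_v,w_{uv}),
$$

where $u$ is the center. The module evolves by gradient flow in $\mathcal H$. So (5) and (6) hold with each $\Theta_{x_i}$ replaced by the sum of the $k$ kernel sections of the $i$th star. In (6), $D$ becomes the compact set of possible module inputs. Now $\langle h,Th\rangle=\|\mathcal Ah\|_{L^2(P)}^2$.

By Lemma 6, $\mathcal Ah$ is holomorphic on a tube and is bounded there by $Ck(1+|X|)\|h\|_{\mathcal H}$. Repeat the proof of Theorem 3, applying Lemma 7 to $\mathcal Ae^{-tT_n}h$ on the ball of radius $\sqrt kR$.

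Every module input $x\in B_R$ arises from a star in this ball whose leaves are identical. On that star, $\mathcal Ae^{-tT_n}h$ equals $k\,(e^{-tT_n}h)(x)$. This gives the required bound on $\sup_{B_R}|e^{-tT_n}h|$, and the other terms are bounded as before. Summing the error of the module over the neighbors of a node proves the last assertion. ∎
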